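# On the Sum Capacity of MAC with Rate-Limited Feedback: Exact Results via Structured Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple-access channel (MAC) with a feedback link of rate $r$ is studied. For the three-user example of Heidari, Shirani and Pradhan, the sum capacity is determined exactly on an explicit interval of feedback rates that starts at zero. When the noise parameter of the example is zero, this gives the whole tradeoff. The gain from feedback grows as $\sqrt r$ near zero, whereas time sharing the original scheme gives a linear gain. In the optimal scheme, the receiver decodes a sum of linear codewords and returns a lossy description of it. The least feedback rate that attains the perfect-feedback sum capacity is also found. For the two-user Gaussian MAC with equal powers, the gain is shown to converge to $\frac12\ln(1+\sqrt{1-e^{-2r}})$ nats as the power grows. At each fixed power, it is of order exactly $\sqrt r$ as $r\to0$.

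## I. Introduction

In a MAC with feedback, the transmitters hold independent messages and can coordinate through a return link from the receiver. Gaarder and Wolf [1] found that such a link can enlarge the capacity region. Cover and Leung [2] gave a general scheme in which the encoders decode each other's messages, and Ozarow [3] solved the two-user Gaussian case. Heidari, Shirani and Pradhan [4] (see also [5]) brought algebraic codes into the problem. Their three-user channel is in a good state only when three of its inputs satisfy a parity check. With identical linear codes, the third encoder decodes the sum of the other two messages and satisfies the check at all times. This is optimal when the feedback is perfect.

Less is known when the return link has limited rate. Shaviv and Steinberg [6] combined the Cover–Leung scheme with compression of the output; their region is tight for the binary adder channel with one-sided feedback of high rate. Sarwate and Gastpar [7] showed that the benefit of feedback vanishes with its rate. Exact results for a different limitation, where each output goes either to the receiver or to the encoders, appear in [8]. The closest achievability results are those of Noorzad, Effros and Langberg [9]. They showed that a *cooperation facilitator*, which hears the encoders over separate links, can raise the sum capacity with infinite slope in its output rate. A receiver has no such links. It must learn through the MAC itself, and whatever it can predict about future outputs is lost rate.

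In this work, we determine how much a limited return link is worth in the example of [4]. We find the sum capacity for all feedback rates up to an explicit threshold, and for all feedback rates when the noise parameter is zero. On this interval the sum capacity is strictly concave, with infinite slope at zero. We know of no earlier MAC for which such a feedback tradeoff was determined. We also find the high-power limit of the tradeoff for the two-user Gaussian MAC with equal powers.

Both converses use the dependence balance argument of Hekstra and Willems [10], applied to a degraded copy of the output. The use of such a copy goes back to Ozarow [11]. It was applied to diamond networks in [12], [13], and dependence balance with auxiliary receivers is developed in [14]. For the three-user channel, the new steps are the coding scheme and an inequality that makes this type of bound tight.

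Section II gives the model, and Section III gives two general bounds. Section IV treats the three-user channel, and Section V the Gaussian MAC. Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries and Model

All rates are in nats. We write $h$ for binary entropy and $\mathsf h$ for differential entropy. Let $d(a\|a')$ be the divergence between $\{\pm1\}$-valued variables with means $a$ and $a'$. Define
$$\phi(a)=d(a\|0)=\ln2-h\Big(\frac{1-a}{2}\Big)=\sum_{k\ge1}\frac{a^{2k}}{2k(2k-1)}.$$
The series shows that
$$\phi(\theta a)\le\theta^2\phi(a),\qquad 0\le\theta\le1. \tag{1}$$

Consider a memoryless MAC with input tuple $X$ and output $Y$. The messages $\Theta_i$ are independent and uniform, and $\Theta$ denotes their tuple.

**Definition 1.** In a transmission system of length $n$ and *feedback rate* $r$, the receiver broadcasts a symbol $F_t=\psi_t(Y^t)\in\mathcal F_t$ after the $t$th channel use, where
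$$\sum_{t=1}^n\ln|\mathcal F_t|\le nr.$$
If encoder $i$ *listens* to the feedback, its $t$th input is a function of $(\Theta_i,F^{t-1})$. Otherwise it is a function of $\Theta_i$. The receiver estimates $\Theta$ from $Y^n$.

**Definition 2.** The sum capacity $C(r)$ is the supremum of the sum rates achievable with feedback rate $r$ and vanishing average error probability.

All encoders listen unless stated otherwise. The upper bounds therefore hold for every set of listeners. Standard coding theorems and entropy inequalities are used as stated in [15].

## III. Bounds on the Sum Capacity of MAC with Rate-Limited Feedback

A *protocol* is a transmission system with no decoder, in which the messages are replaced by arbitrary independent random variables $S_i$. Their tuple is denoted by $S$. If there is a power constraint, every run of the protocol must satisfy it.

**Proposition 1.** *A protocol of length $n$ and feedback rate $r$ gives $C(r)\ge\frac1nI(S;Y^n)$, with the same set of listeners.*

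*Proof.* Successive runs of the protocol form a memoryless MAC with inputs $S_i$ and output $Y^n$. Apply the coding theorem for the MAC without feedback. ∎

**Proposition 2.** *Consider a transmission system with feedback rate $r$, and let $(X,Y)$ be its input and output at a uniformly random time. There is a random variable $U$ with*
$$\tfrac1nI(\Theta;Y^n)=I(X;Y|U)$$
*and the following property. Split the users into any two groups, with inputs $X'$ and $X''$, and let $V$ be obtained from $Y$ through any channel. Then there is a variable $T$ such that $T-U-X-Y-V$ is a Markov chain and*
$$I(X';V|T)+I(X'';V|T)-I(X;V|T)\le r. \tag{2}$$

*Proof.* Let $Q$ be the random time and $U=(Q,Y^{Q-1})$. The first claim is the chain rule.

Generate each $V_t$ from $Y_t$ with fresh randomness. Set $T_t=(V^{t-1},F^{t-1})$ and $T=(Q,T_Q)$. The Markov chain holds because $F^{t-1}$ is a function of $Y^{t-1}$ and the fresh randomness does not affect the system.

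Let $\Theta',\Theta''$ be the messages of the two groups, and let $J_t=I(\Theta';\Theta''|T_t)$. Then
$$\begin{aligned}
I(\Theta';\Theta''|T_t,V_t)-J_t&=I(\Theta;V_t|T_t)-I(\Theta';V_t|T_t)-I(\Theta'';V_t|T_t)\\
&\le I(X_t;V_t|T_t)-I(X'_t;V_t|T_t)-I(X''_t;V_t|T_t).
\end{aligned}$$
The inequality holds because the channel is memoryless and each group's input is a function of its messages and $T_t$. Conditioning further on $F_t$ raises the mutual information between $\Theta'$ and $\Theta''$ by at most $\ln|\mathcal F_t|$. Summing over $t$, with $J_1=0$ and $J_{n+1}\ge0$, gives (2). ∎

By Fano's inequality, an upper bound on $I(X;Y|U)$ that holds for all systems is an upper bound on $C(r)$.

## IV. A Three-User MAC with Feedback

**Example 1 ([4]).** Fix $0\le\delta<\frac12$. User $i$ has two binary inputs $(X_{i1},X_{i2})$, and the output is $(Y_1,Y_{21},Y_{22})$.

- The output $Y_1$ is $X_{11}\oplus X_{21}\oplus X_{31}$ passed through a binary symmetric channel BSC($\delta$).
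- If $X_{32}=X_{12}\oplus X_{22}$, the second channel is in the *good state*. Then $Y_{21}$ and $Y_{22}$ are $X_{12}$ and $X_{22}$, each passed through a BSC($\delta$).
- Otherwise $Y_{21}$ and $Y_{22}$ are uniform bits independent of the inputs.

All noises are independent. (The example in [4] prints $X_{31}$ in the state condition; the scheme and proofs there use $X_{32}$.)

Set
$$\kappa=1-2\delta,\qquad c=\phi(\kappa)=\ln2-h(\delta),\qquad \beta_\delta=\frac{1-2\sqrt{\delta(1-\delta)}}{1+2\sqrt{\delta(1-\delta)}}.$$
With perfect feedback to the third encoder, the sum capacity is $3c$ [4].

**Theorem 1.** *In Example 1, let the listeners be any set that contains encoder 3.*

*(a) For every $0\le\beta\le\beta_\delta$,*
$$C\big(\phi(\beta)\big)=(2+\beta)\,c.$$

*(b) $C(r)=3c$ if and only if $r\ge c$.*

**Remark 1.** For $\delta=0$ we have $\beta_\delta=1$, so the theorem gives $C(r)$ for all $r$. Half of the full gain then costs $0.19$ bit of feedback per channel use. For $\delta=0.01$, part (a) covers feedback rates up to $0.35$ bit, where two thirds of the full gain has been collected.

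**Remark 2.** For every $\delta$, part (a) gives $C(r)=2c+c\sqrt{2r}\,(1+o(1))$ as $r\to0$. Time sharing a no-feedback code with the scheme of [4] gives only $2c+r$, even after the feedback of that scheme is compressed to the minimum rate $c$.

As in [4], the encoders use one linear code, and they send each codeword first over the first channel and then over the second. Between the two transmissions, the receiver decodes the sum of the three codewords. This sum marks the positions where the parity check would fail. The receiver quantizes it with a covering code, and the third encoder adds the quantized word to its input. The check then holds at a fraction $(1+\beta)/2$ of the positions. The sum is independent of the first two codewords, so knowing it does not help the receiver predict the second output.

**Lemma 1.** *If only encoder 3 listens, then $C(\phi(\beta))\ge(2+\beta)c$ for all $0\le\beta\le1$, and $C(c)\ge3c$.*

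*Proof.* See Appendix A. ∎

### A. Converse

Fix a transmission system with feedback rate $r$, and take $U,X,Y$ from Proposition 2. Define
$$A_i=(-1)^{X_{i2}},\quad B_j=(-1)^{Y_{2j}},\quad b=\mathbb E[A_1A_2A_3],\quad L_j=\mathbb E\,\phi\big(\mathbb E[B_j|U]\big).$$
The good state has probability $(1+b)/2$. Hence $H(Y|X)=3\ln2-(2+b)c$. Also $H(Y|U)\le3\ln2-L_1-L_2$. Therefore
$$I(X;Y|U)\le(2+b)c-L_1-L_2. \tag{3}$$

The feedback rate alone does not bound $b$, since constant inputs give $b=1$ with no feedback. The next lemma shows that any excess in $b$ is paid for through the losses $L_j$.

**Lemma 2.** *If $0<\beta<1$ and $\beta\le\beta_\delta$, then for $j=1,2$,*
$$\phi(\beta)+(b-\beta)\operatorname{artanh}\beta\le r+\frac{2\beta}{\kappa^2}L_j. \tag{4}$$
*Moreover,*
$$2\phi\Big(\frac{\kappa(1+b)}2\Big)-c\le r+L_1. \tag{5}$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 1.* Lemma 1 gives the lower bounds. Let $r=\phi(\beta)$, with $\beta$ as in Lemma 2. Average (4) over $j$ and use $\operatorname{artanh}\beta\ge\beta$. This gives
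$$b-\beta\le(L_1+L_2)/\kappa^2.$$
By (1), $c\le\kappa^2\ln2\le\kappa^2$. Thus $c(b-\beta)\le L_1+L_2$, and (3) gives $I(X;Y|U)\le(2+\beta)c$. The case $\beta=0$ follows because $C$ is nondecreasing, and the case $\beta=1$ follows from (3). This proves (a).

By (3), $C(r)\le3c$, and reliable systems whose sum rates approach $3c$ must have $b\to1$ and $L_1\to0$. Then (5) gives $r\ge c$. This proves (b). ∎

## V. The Gaussian MAC with Feedback

Let $Y=X_1+X_2+N$, where $N$ is standard normal and each user has expected average power at most $P$. Denote the sum capacity by $C_P(r)$, so that $C_P(0)=\frac12\ln(1+2P)$.

**Theorem 2.** *Let $r>0$ and $\rho=\sqrt{1-e^{-2r}}$.*

*(a) If $P(1-\rho^2)\ge\rho$, then $C_P(r)\le\frac12\ln\big(1+2P(1+\rho)\big)$.*

*(b) For fixed $r$, whether one or both encoders listen,*
$$\lim_{P\to\infty}\big[C_P(r)-C_P(0)\big]=\tfrac12\ln(1+\rho).$$

*(c) For fixed $P>0$, with both encoders listening, $C_P(r)-C_P(0)$ is bounded above and below by positive multiples of $\sqrt r$ as $r\to0$.*

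*Proof.* See Appendix E. ∎

In the scheme for (b), encoder 2 prepares a list of candidate sequences, and the receiver names one that is correlated with the sequence of encoder 1. This is the task of the facilitator in [9]. The receiver must find the index while learning almost nothing else about the sequences. The low-order digits of the output provide it with sums, so we use an *additive randomized encoding* [16]. Bitansky, Erabelli, Garg and Ishai [17] proved that statistically secure encodings of this kind exist for all functions. We need the following integer form of their result, and include a proof for completeness.

**Lemma 3 ([17]).** *Let $f$ be a function on a product of two finite sets, and let $\eta>0$. There are independently randomized maps $E_1,E_2$ into a finite set of nonnegative integers with the following properties for every input $(x,y)$.*

1. *A fixed decoder recovers $f(x,y)$ from $E_1(x)+E_2(y)$ with error probability at most $\eta$.*
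2. *The law of $E_1(x)+E_2(y)$ is within total variation distance $\eta$ of a law that depends only on $f(x,y)$.*

*Proof.* See Appendix C. ∎

These encodings can be very long. When they are compressed with identical linear codes, as in Körner–Marton coding [18], their sum becomes nearly uniform. Sending them then costs no output entropy.

**Lemma 4.** *Let $(\Xi_1,\Xi_2)$ have finite support in $\mathbb Z^2$ and rational probabilities. Suppose that $I(\Xi_1;\Xi_2)<r$ and $\mathbb E\,\Xi_i^2\le w^2$ for $i=1,2$. For every $\eta>0$, there are a prime $q$ and a protocol for the noiseless integer channel $Y=X_1+X_2$ such that*
$$\tfrac1nH(Y^n)\ge\ln q+H(\Xi_1+\Xi_2)-\eta.$$
*The protocol has feedback rate $r$, its variables $S_i$ are finite, and only encoder 2 listens. Every input sequence has the form $q\boldsymbol\xi+\mathbf d$, with $\|\boldsymbol\xi\|\le w\sqrt n$ and $\mathbf d\in\{0,\dots,q-1\}^n$.*

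*Proof.* See Appendix D. ∎

## VI. Conclusion

For the channel of [4], decoding a sum of linear codewords and feeding back its quantization is optimal for all $r\le\phi(\beta_\delta)$. The perfect-feedback sum capacity is reached exactly at $r=c$. For the equal-power Gaussian MAC, a related scheme is optimal in the high-power limit at every feedback rate. We have not determined $C(r)$ in Example 1 for $\delta>0$ and $\phi(\beta_\delta)<r<c$, nor the Gaussian tradeoff at finite power.

## Appendix A: Proof of Lemma 1

Independent uniform inputs give $I(X;Y)=2c$, which settles $\beta=0$. Fix $0<\beta'<\beta$.

**Codebook construction.** Choose $k\times n$ binary matrices $\mathbf G$ whose rates $\frac kn\ln2$ are at most $c$ and tend to $c$, and whose decoding error over BSC($\delta$) vanishes. By the covering bound, for large $n$ there is a set $\mathcal D\subseteq\mathbb F_2^n$ with $|\mathcal D|\le e^{n\phi(\beta)}$ and covering radius at most $n(1-\beta')/2$.

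**Encoding and feedback.** The protocol has $L+1$ blocks of length $n$. For $l\le L$, user $i$ draws a uniform $\mathbf W_{i,l}\in\mathbb F_2^k$ and sends $\mathbf W_{i,l}\mathbf G$ over the first channel in block $l$.

From this output alone, the receiver forms an estimate $\hat\Sigma_l$ of $\Sigma_l=\mathbf W_{1,l}\oplus\mathbf W_{2,l}\oplus\mathbf W_{3,l}$. It feeds back a word $\mathbf d_l\in\mathcal D$ nearest to $\hat\Sigma_l\mathbf G$. In block $l+1$, the inputs to the second channel are
$$\mathbf W_{1,l}\mathbf G,\qquad \mathbf W_{2,l}\mathbf G,\qquad \mathbf W_{3,l}\mathbf G\oplus\mathbf d_l.$$
Unspecified inputs are zero. The feedback rate is at most $\phi(\beta)$.

**Rate analysis.** Group the variables $\mathbf W_{i,l}$ with the first output of block $l$ and the second output of block $l+1$. These groups are independent over $l$. Denote one of them by $(\mathbf W,\mathbf Y_1,\mathbf Y_2)$. Fano's inequality gives $I(\mathbf W;\mathbf Y_1)\ge nc-o(n)$.

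The set $\mathcal J$ of good positions is the zero set of $\Sigma\mathbf G\oplus\mathbf d$. It is a function of $(\Sigma,\mathbf Y_1)$, and $\mathbb E|\mathcal J|\ge n(1+\beta')/2-o(n)$. The pair $(\mathbf W_1,\mathbf W_2)$ is uniform and independent of $(\Sigma,\mathbf Y_1)$.

Let $\mathbf N$ be BSC($\delta$) noise. By Fano's inequality again, $H(\mathbf W_1\mathbf G\oplus\mathbf N)\ge n\ln2-o(n)$. The restriction of this vector to any fixed set of $j$ positions therefore has entropy at least $j\ln2-o(n)$. So the restriction carries at least $jc-o(n)$ nats about $\mathbf W_1$, uniformly over the set. The same holds for user 2. Hence
$$I(\mathbf W;\mathbf Y_2|\mathbf Y_1)\ge I(\mathbf W_1,\mathbf W_2;\mathbf Y_2|\mathbf Y_1,\Sigma)\ge2c\,\mathbb E|\mathcal J|-o(n).$$
Proposition 1 gives $C(\phi(\beta))\ge\frac L{L+1}(2+\beta')c$. Let $L\to\infty$ and $\beta'\to\beta$.

For the second claim, take $\mathcal D$ to be the linear code itself. The feedback rate is at most $c$, and every position is good whenever $\hat\Sigma=\Sigma$. ∎

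## Appendix B: Proof of Lemma 2

By symmetry it suffices to treat $j=1$. Split the users into $\{1\}$ and $\{2,3\}$, and put $A'=A_1$ and $A''=A_2A_3$. Then $\mathbb E[B_1|X]=\kappa(A'+A'')/2$. For binary $V$, inequality (2) reads
$$H(V|T)+H(V|X)-H(V|X',T)-H(V|X'',T)\le r. \tag{6}$$

**The auxiliary output.** Let $\alpha=\sqrt\beta$ and $\sigma=2\alpha/(1+\beta)$. Since $1-\sigma^2=\big(\frac{1-\beta}{1+\beta}\big)^2$, the condition $\beta\le\beta_\delta$ is equivalent to $\sigma\le\kappa$. We may therefore choose $V\in\{\pm1\}$ with $\mathbb E[V|Y]=(\sigma/\kappa)B_1$. Then $\mathbb E[V|X]=\sigma(A'+A'')/2$. Checking the cases $A'=A''$ and $A'\ne A''$ gives
$$\Pr(V=v|X)=\frac{(1+\alpha A'v)(1+\alpha A''v)}{2(1+\beta A'A'')}. \tag{7}$$

**The four entropies.** Put $a'=\mathbb E[A'|T]$, $a''=\mathbb E[A''|T]$ and $m=\mathbb E[V|T]=\sigma(a'+a'')/2$. Then $H(V|T)=\ln2-\mathbb E\phi(m)$. By (7),
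$$H(V|X)=\ln2-\mathbb E\ln(1+\alpha A'V)-\mathbb E\ln(1+\alpha A''V)+\mathbb E\ln(1+\beta A'A'').$$
Writing entropy as cross-entropy minus divergence, and using the joint convexity of $d$, we get
$$\begin{aligned}
H(V|X',T)&=\ln2-\mathbb E\ln(1+\alpha A'V)-\mathbb E\,d\big(\mathbb E[V|X',T]\,\big\|\,\alpha A'\big)\\
&\le\ln2-\mathbb E\ln(1+\alpha A'V)-\mathbb E\,d(m\|\alpha a').
\end{aligned}$$
The same bound holds for $X''$. Substituting in (6) gives
$$\mathbb E\ln(1+\beta A'A'')\le r+\mathbb E\big[\phi(m)-d(m\|\alpha a')-d(m\|\alpha a'')\big]. \tag{8}$$
The left side is affine in $b$, has slope $\operatorname{artanh}\beta$, and equals $\phi(\beta)$ at $b=\beta$. So it is the left side of (4).

**The remainder.** Let $\theta=\alpha/\sigma=(1+\beta)/2$. By convexity,
$$d(m\|\alpha a')+d(m\|\alpha a'')\ge2d(m\|\theta m).$$
Next,
$$d(m\|\theta m)=\int_\theta^1\frac{m^2(1-s)}{1-s^2m^2}\,ds\ \ge\ (1-\theta)^2\int_0^1\frac{m^2(1-s)}{1-s^2m^2}\,ds=(1-\theta)^2\phi(m).$$
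The inequality holds because $1/(1-s^2m^2)$ is nondecreasing in $s$, and $[\theta,1]$ carries a fraction $(1-\theta)^2$ of the weight $(1-s)\,ds$. The bracket in (8) is therefore at most
$$\Big(1-\frac{(1-\beta)^2}2\Big)\phi(m)\le\frac{(1+\beta)^2}{2}\phi(m).$$
Finally, $m=(\sigma/\kappa)\mathbb E[B_1|T]$. By (1), Jensen's inequality and the chain $T-U-Y$, we have $\mathbb E\phi(m)\le(\sigma/\kappa)^2L_1$. Since $(1+\beta)^2\sigma^2/2=2\beta$, inequality (4) follows.

**Proof of (5).** Apply (6) with $V=B_1$. Then $H(V|T)\ge\ln2-L_1$ and $H(V|X)\ge\ln2-c$. Also $\mathbb E[A'V]=\mathbb E[A''V]=\kappa(1+b)/2$. Hence each of $H(V|X',T)$ and $H(V|X'',T)$ is at most $\ln2-\phi(\kappa(1+b)/2)$. This gives (5). ∎

## Appendix C: Proof of Lemma 3

We first encode into a power of a prime field. The bits of $f$ can be encoded independently, so assume that $f$ is Boolean. Label the inputs of user 1 by nonzero elements of a prime field $\mathbb F_p$, and set $f=0$ on unused labels. Fix $0<\theta\le\frac12$ and put $\lambda=\theta/(p-1)^2$.

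**One slot.** User 1 outputs $(u,xu)$, with $u$ uniform on $\mathbb F_p^*$. User 2 draws $(v,x')$ uniformly from $(\mathbb F_p^*)^2$. If $f(x',y)=1$, it outputs $-(v,x'v)$ with probability $\theta$. In all other cases it outputs a *dummy*, which is $(0,v')$ or $(v',0)$ with equal probability, for $v'$ uniform on $\mathbb F_p$.

With a dummy, the sum has a law $\mu$ that is the equal mixture of the uniform laws on $\mathbb F_p^*\times\mathbb F_p$ and $\mathbb F_p\times\mathbb F_p^*$. Thus $\mu$ does not depend on $(x,y)$, and
$$\mu(0)=0,\qquad \mu(z)\ge\frac1{2p(p-1)}\quad(z\ne0).$$
The non-dummy outcomes contribute total mass at most $\theta$. They contribute at most $\lambda$ at each point, and exactly $\lambda f(x,y)$ at zero.

Write $f=f(x,y)$, and let $\mu_f$ be the law with mass $\lambda f$ at zero and mass $(1-\lambda f)\mu(z)$ at each $z\ne0$. The law of the sum agrees with $\mu_f$ at zero. At $z\neq 0$ it differs from $\mu_f$ by at most $5\theta\mu(z)$, because $\lambda\le4\theta\mu(z)$. Its $\chi^2$-divergence from $\mu_f$, and hence its relative entropy, is at most $50\theta^2$.

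**Repetition.** Use $\lceil\theta^{-3/2}\rceil$ independent slots and let $\theta\to0$. By Pinsker's inequality, the joint law of the sums approaches the product of the laws $\mu_f$ in total variation. A zero sum never occurs if $f=0$, and one occurs with probability tending to one if $f=1$.

**Conversion to integers.** Represent every coordinate in $\{0,\dots,p-1\}$. To each coordinate, user 1 adds $pR$ with a fresh $R$ uniform on $\{1,\dots,B\}$. The integer sum equals the sum modulo $p$, plus $p(R+\text{carry})$. Removing the carry changes the law by at most $1/B$ per coordinate, which is negligible for large $B$. Finally, concatenate the coordinates as digits in a base larger than every possible coordinate sum. ∎

## Appendix D: Proof of Lemma 4

**One frame.** Let $\pi$ be the law of $(\Xi_1,\Xi_2)$, and take a large $m$ for which $\pi$ is a type of length $m$. User 1 draws $\boldsymbol\xi_1$ uniformly from the type class of $\Xi_1$. User 2 draws $\lfloor e^{mr}\rfloor$ independent candidates $\boldsymbol\xi_2(j)$ uniformly from the type class of $\Xi_2$. Let $J$ be the first index for which the pair has joint type $\pi$, with $J=1$ if there is none.

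Each candidate succeeds independently with probability $e^{-mI(\Xi_1;\Xi_2)+o(m)}$, so some candidate succeeds with probability tending to one. Given success and $J$, the sum $\mathbf g=\boldsymbol\xi_1+\boldsymbol\xi_2(J)$ is uniform on the type class of $\Xi_1+\Xi_2$, by permutation symmetry. Hence
$$H(\mathbf g|J)\ge mH(\Xi_1+\Xi_2)-o(m).$$

Apply Lemma 3 to the function $J$, with error $\eta'$. Let $Z=E_1+E_2$, let $\hat J$ be the index decoded from $Z$, and put $\hat{\mathbf g}=\boldsymbol\xi_1+\boldsymbol\xi_2(\hat J)$. The pair $(\hat{\mathbf g},Z)$ is within total variation distance $2\eta'$ of a pair $(\mathbf g,Z^*)$ in which $Z^*$ is generated from $J$ alone. For that pair, $H(\mathbf g|Z^*)\ge H(\mathbf g|J)$.

Conditional entropy is continuous in total variation, with a modulus that depends only on the alphabet of its first argument. Choosing $m$ large and then $\eta'$ small therefore gives
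$$H(\hat{\mathbf g}|Z)\ge m\big(H(\Xi_1+\Xi_2)-\eta/2\big). \tag{9}$$

**Codebook construction.** Fix a prime $q$ larger than $1+\max Z$. A *batch* consists of $M$ independent frames. By linear source coding [18], there is a $k\times M$ matrix $\Lambda$ over $\mathbb F_q$, with $k\le M$ and $k\ln q=MH(Z)+o(M)$, such that $Z^M$ can be recovered from $\Lambda Z^M$ with vanishing error.

Define the vectors
$$\mathbf d_1=(\Lambda E_1^M,\mathbf u),\qquad \mathbf d_2=(\Lambda E_2^M,\mathbf 0)$$
in $\{0,\dots,q-1\}^{Mm}$, where $\mathbf u$ is fresh uniform padding. Their sum modulo $q$ is $\mathbf d=(\Lambda Z^M,\mathbf u)$. By Fano's inequality,
$$H(\mathbf d)\ge Mm\ln q-o(M). \tag{10}$$

**Encoding and feedback.** Use independent batches $1,\dots,L$ and blocks $0,\dots,L$ of length $Mm$. In block $l$, user $i$ sends
$$q\boldsymbol\xi_i^{[l]}+\mathbf d_i^{[l+1]}.$$
Here $\boldsymbol\xi_i^{[l]}$ is the concatenation of its sequences from batch $l$, where user 2 takes the candidates named by the feedback. We set $\boldsymbol\xi_i^{[0]}=\mathbf d_i^{[L+1]}=\mathbf 0$.

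After block $l<L$, the receiver reduces the output modulo $q$ and obtains $\mathbf d^{[l+1]}$. From it, the receiver estimates $Z^M$ and feeds back the $M$ decoded indices. This takes at most $Mmr$ nats per block.

**Rate analysis.** Put $\mathbf g^{[l]}=\boldsymbol\xi_1^{[l]}+\boldsymbol\xi_2^{[l]}$. This is a function of the randomness of batch $l$ alone. The output determines $\mathbf d^{[1]},\dots,\mathbf d^{[L]}$. Condition on these, and apply the chain rule to the output blocks in reverse order.

In the term for block $l$, condition also on all randomness of the later batches. This fixes the later output blocks and both vectors $\mathbf d_i^{[l+1]}$. What remains of block $l$ is $\mathbf g^{[l]}$. By independence of the batches,
$$H(Y^n)\ge\sum_{l=1}^L\Big(H(\mathbf d^{[l]})+H(\mathbf g^{[l]}|\mathbf d^{[l]})\Big).$$
When $Z^M$ is recovered correctly, $\mathbf g^{[l]}$ is the concatenation of the $M$ vectors $\hat{\mathbf g}$. Also, $\mathbf d^{[l]}$ is a function of $Z^M$ and independent padding. Fano's inequality thus gives
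$$H(\mathbf g^{[l]}|\mathbf d^{[l]})\ge MH(\hat{\mathbf g}|Z)-o(M).$$
Combine this with (9) and (10), and take $M$ and $L$ large. ∎

## Appendix E: Proof of Theorem 2

**Part (a).** The computation follows [11], [12]. Let $s=P(1-\rho^2)/\rho\ge1$, and obtain $V$ by adding independent Gaussian noise of variance $s-1$ to $Y$. Take $U$ and $T$ from Proposition 2, and write $I(X;Y|U)=\frac12\ln(1+\Gamma)$.

Suppose that $\Gamma>2P(1+\rho)$. Since $\Gamma\le\mathbb E(X_1+X_2)^2$, we have
$$\mathbb E[X_1X_2]>\rho\sqrt{\mathbb EX_1^2\,\mathbb EX_2^2}.$$
Estimating one input linearly from the other gives, for $i=1,2$,
$$e^{2\mathsf h(V|X_i,T)}\le2\pi e\big(s+P(1-\rho^2)\big)=2\pi e\,s(1+\rho).$$
The conditional entropy power inequality gives
$$e^{2\mathsf h(V|T)}\ge e^{2\mathsf h(V|U)}\ge2\pi e(s+\Gamma)>2\pi e\,s\,\frac{1+\rho}{1-\rho}.$$
Also $e^{2\mathsf h(V|X)}=2\pi e\,s$. So the left side of (2) exceeds $-\frac12\ln(1-\rho^2)=r$, a contradiction.

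**Part (b).** The upper bound follows from (a). For the lower bound, take a protocol from Lemma 4 and put $a=\sqrt P/(q(w+1))$. User 1 adds an independent uniform variable on $[-\frac12,\frac12]$ to each input, and both users scale their inputs by $a$. The power constraint then holds in every run. The receiver rounds $Y_t/a$ to the nearest integer and applies the feedback rule, extended arbitrarily to all integer sequences.

Let $g_a\le1$ be the density of the uniform variable plus $N/a$. The density of $Y^n/a$ is
$$f_a(y^n)=\sum_s\Pr(S=s)\prod_{t=1}^n g_a\big(y_t-x_t(s,y^{t-1})\big)\le1,$$
where $x_t$ is the sum of the two integer inputs and does not depend on $a$. As $a\to\infty$, $f_a$ converges almost everywhere to the output law of the noiseless protocol, spread uniformly over unit cubes. Since $-f_a\ln f_a\ge0$, Fatou's lemma shows that $\liminf\mathsf h(Y^n/a)$ is at least the noiseless output entropy.

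Including the uniform variables in $S_1$, the mutual information of the Gaussian protocol is $\mathsf h(Y^n)-\frac n2\ln2\pi e$. Proposition 1 and Lemma 4, with $\eta$ arbitrary, give
$$\liminf_{P\to\infty}\Big[C_P(r)-\tfrac12\ln P\Big]\ge H(\Xi_1+\Xi_2)-\tfrac12\ln\big(2\pi e(w+1)^2\big). \tag{11}$$

Now fix $0<\rho'<\rho$. Obtain $(\Xi_1,\Xi_2)$ by rounding a centered Gaussian pair with variances $v$ and correlation $\rho'$. Data processing gives $I(\Xi_1;\Xi_2)<r$. As $v\to\infty$, we have $\mathbb E\,\Xi_i^2=v(1+o(1))$ and
$$H(\Xi_1,\Xi_2)\ge\ln(2\pi ev)+\tfrac12\ln(1-\rho'^2),$$
$$H(\Xi_1|\Xi_1+\Xi_2)\le\tfrac12\ln\Big(2\pi e\Big(\tfrac14\mathbb E(\Xi_1-\Xi_2)^2+\tfrac1{12}\Big)\Big)=\tfrac12\ln\big(\pi ev(1-\rho')\big)+o(1).$$
Subtracting gives $H(\Xi_1+\Xi_2)\ge\frac12\ln\big(4\pi ev(1+\rho')\big)-o(1)$.

Clip each $\Xi_i$ at a high level, and perturb the probabilities slightly to make them rational. This keeps $I(\Xi_1;\Xi_2)<r$ and preserves the entropy and moment bounds up to an arbitrarily small error. The right side of (11) is then at least $\frac12\ln(2(1+\rho'))-o(1)$. Let $v\to\infty$ and $\rho'\to\rho$.

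**Part (c).** For small $r$, part (a) gives $C_P(r)-C_P(0)\le P\sqrt{2r}/(1+2P)$. For the lower bound, we use one feedback bit in $2m$ channel uses, with a sign flip as in [3].

Let $\mathbf a,\mathbf b,\mathbf a',\mathbf b'$ be independent $\mathcal N(0,PI_m)$ vectors. The users first send $(\mathbf a,-\mathbf b)$, which produces $\mathbf Y=\mathbf a-\mathbf b+\mathbf N$. The receiver returns
$$F=\mathbf 1\{\|\mathbf Y\|^2<m(1+2P)\}.$$
The users then send $(\mathbf a,\mathbf b)$ if $F=1$, and $(\mathbf a',\mathbf b')$ otherwise. Call the second output $\mathbf Y'$. Since $\mathbf a-\mathbf b$ and $\mathbf a+\mathbf b$ are independent, $(\mathbf Y,\mathbf Y')$ has the law $\mathcal N(0,(1+2P)I_{2m})$.

Now condition each of the four vectors to have squared norm in $[mP-1,mP]$. The vectors remain independent, and the power constraint holds in every run. Each conditioning event has probability of order $m^{-1/2}$, so the new output law has relative entropy $O(\ln m)$ from the old one. Computing the cross-entropy with respect to the old law gives
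$$\mathsf h(\mathbf Y,\mathbf Y')\ge m\ln\big(2\pi e(1+2P)\big)+\frac{\mathbb E[F\langle\mathbf a,\mathbf b\rangle]}{1+2P}-O(\ln m).$$

Moreover,
$$\|\mathbf Y\|^2-m(1+2P)=-2\langle\mathbf a,\mathbf b\rangle+\big(2\langle\mathbf a-\mathbf b,\mathbf N\rangle+\|\mathbf N\|^2-m\big)+O(1).$$
After division by $\sqrt m$, the first two terms converge jointly to independent centered Gaussians of variances $4P^2$ and $8P+2$. For the first term, this holds because the directions of $\mathbf a$ and $\mathbf b$ are independent and uniform. For the second, condition on $(\mathbf a,\mathbf b)$ and use $\|\mathbf a-\mathbf b\|^2/m\to2P$ in probability.

The second moment of $\langle\mathbf a,\mathbf b\rangle/\sqrt m$ is at most $P^2$. Hence $\mathbb E[F\langle\mathbf a,\mathbf b\rangle]/\sqrt m$ converges to a positive limit. Proposition 1 now gives a gain of at least a positive multiple of $m^{-1/2}$ at feedback rate $(\ln2)/(2m)$. Take $m=\lceil(\ln2)/(2r)\rceil$. ∎

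## References

[1] N. Gaarder and J. Wolf, "The capacity region of a multiple-access discrete memoryless channel can increase with feedback," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[2] T. Cover and C. Leung, "An achievable rate region for the multiple-access channel with feedback," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[3] L. Ozarow, "The capacity of the white Gaussian multiple access channel with feedback," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[4] M. Heidari, F. Shirani and S. S. Pradhan, "On the necessity of structured codes for communications over MAC with feedback," arXiv:1702.05544, 2017.

[5] M. Heidari and S. S. Pradhan, "Structured mappings and conferencing common information for multiple-access channels," arXiv:1905.04760, 2019.

[6] D. Shaviv and Y. Steinberg, "On the multiple-access channel with common rate-limited feedback," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

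[7] A. Sarwate and M. Gastpar, "Some observations on limited feedback for multiaccess channels," in *Proc. IEEE ISIT*, 2009.

[8] O. Kosut, M. Langberg and M. Effros, "Switched feedback for the multiple-access channel," arXiv:2501.14064, 2025.

[9] P. Noorzad, M. Effros and M. Langberg, "The unbounded benefit of encoder cooperation for the k-user MAC," *IEEE Trans. Inf. Theory*, vol. 64, 2018. See also arXiv:1504.04432.

[10] A. Hekstra and F. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[11] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, vol. 59, 1980.

[12] W. Kang and N. Liu, "The Gaussian multiple access diamond channel," in *Proc. IEEE ISIT*, 2011.

[13] S. Saeedi Bidokhti and G. Kramer, "Capacity bounds for diamond networks with an orthogonal broadcast channel," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

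[14] A. Gohari and G. Kramer, "Dependence balance and capacity bounds for multiterminal communication and key agreement," arXiv preprint.

[15] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[16] S. Halevi, Y. Ishai, E. Kushilevitz and T. Rabin, "Additive randomized encodings and their applications," in *Proc. CRYPTO*, 2023.

[17] N. Bitansky, S. Erabelli, R. Garg and Y. Ishai, "Shuffling is universal: Statistical additive randomized encodings for all functions," Cryptology ePrint Archive, Paper 2025/1442.

[18] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.
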